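# The Exact Minimax Risk in the Sparse Phase of Periodic Deconvolution with Long-Range Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function is blurred by a known kernel and observed in fractional Gaussian noise with known Hurst index. The Fourier coefficients of the kernel are asymptotic in modulus to a power. For balls in a Besov norm that respects translations and dilations, we find the exact asymptotic minimax $L_p$ risk, $p<\infty$, throughout the interior of the sparse phase. The constant is the best constant in an inequality of Gagliardo–Nirenberg type. No term-by-term rule in the Meyer wavelet basis attains it. Estimators that adapt to every smoothness lose at least an explicit factor. A single estimator attains this factor under a restriction on the third Besov index and a restriction on the dependence that is void for white noise.

## 1 Introduction

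We study the recovery of a real 1-periodic function $f$ from
$$dY(x)=K*f(x)\,dx+n^{-\alpha/2}\,dB_H(x),\qquad x\in[0,1].\tag{1}$$
Here $B_H$ is a standard fractional Brownian motion and $\alpha=2-2H\in(0,1]$. Both $\alpha$ and the real kernel $K$ are known. The Fourier coefficients of $K$ are assumed to be nonzero, with
$$|2\pi\ell|^{\nu}\,|\widetilde K[\ell]|\longrightarrow\kappa\in(0,\infty)\qquad(|\ell|\to\infty)\tag{2}$$
for some $\nu\ge0$. Their phases are arbitrary. The direct model $\widetilde K\equiv1$ and periodised Gamma kernels are included.

Wishart (2013), extending the WaveD method of Johnstone et al. (2004), bounded the $L_p$ risk of a hard thresholding estimator in (1) over Besov spaces. The rate has a dense and a sparse phase. Kulik et al. (2015) extended these bounds to several channels. Lower bounds in this and related models appear in Wang (1997), Petsa and Sapatinas (2009), Benhaddou et al. (2014) and Benhaddou (2016). All of these results leave the constants unspecified.

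Exact constants are classical for $L_2$ loss (Pinsker, 1980; Donoho and Johnstone, 1998) and for sup-norm loss (Korostelev, 1993; Donoho, 1994; Tsybakov, 1998). They are also known for $\ell_p$ loss on sequence balls (Donoho and Johnstone, 1994; Zhang, 2012). The sequence results do not transfer to functions, since the $L_p$ norm is not additive over wavelet coefficients. We know of no earlier exact constant for finite $p$ in the sparse phase, even in the direct white noise model.

This paper determines how far the sparse phase result of Wishart (2013) can be improved. For the balls defined in Section 2.2, there are three contributions.

1. We obtain the minimax risk up to a factor $1+o(1)$.
2. We give an explicit lower bound on the cost of adapting to the smoothness. It is attained if the third Besov index is not too large and $p(\nu+\alpha/2)\cos(\pi\alpha/2)\le1$.
3. We show that no deterministic choice of thresholds makes WaveD asymptotically minimax.

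Several ideas are borrowed. Hiding a bump at an unknown location is the standard device in sup-norm lower bounds. The cost of adaptation is derived as in Lepski (1992) and Brown and Low (1996). The estimator is a form of block thresholding (Hall et al., 1998), and its analysis uses the concentration-compactness method of Lions (1984).

### 1.1 Outline

Section 2 defines the function class and the constant. Section 3 gives the estimator and the main results. Section 4 evaluates the constants in an example, and Section 5 contains the proofs.

## 2 Preliminary framework

### 2.1 Multipliers and wavelets

Our functions live either on a circle $\mathbb T_N=\mathbb R/N\mathbb Z$ or on finitely many disjoint copies of $\mathbb R$. A function of the second kind is a tuple $h=(h_1,\dots,h_k)$, with $\|h\|_u^u=\sum_i\|h_i\|_u^u$.

The operator $a(D)$ multiplies $e^{i\omega x}$ by $a(|\omega|)$ and annihilates constants. Fix a smooth $\Pi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\Pi(2^{-j}\omega)=1$ for $\omega>0$. Put $P_j=\Pi(2^{-j}D)$.

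Let $\psi$ be a real Meyer wavelet whose Fourier transform is of class $C^2$. We write $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and $\Psi_{j,k}$ for its 1-periodisation.

### 2.2 Functional class

An exact constant requires a specific norm. Fix a real $\varphi\in C_c^\infty(0,\infty)$ with $\int t^{-2s}\varphi(t)^2\,dt/t=1$, and set
$$\|f\|_{\mathcal B}=\Big(\int_0^\infty\big(t^{-s}\|\varphi(tD)f\|_m\big)^r\,\frac{dt}t\Big)^{1/r},$$
with a supremum if $r=\infty$. This is a standard seminorm for the Besov space $\mathcal B^s_{m,r}$. The index $m$ is called $\pi$ in Wishart (2013). For $m=r=2$ it equals the Sobolev seminorm $\|D^sf\|_2$. Let $\mathcal B(L)$ be the set of real $f$ on $\mathbb T_1$ with $\|f\|_{\mathcal B}\le L$.

Put $\mu=\nu+\alpha/2$ and $\gamma=\mu-1/2$. The *sparse phase* is
$$1\le m<p<\infty,\qquad 1\le r\le\infty,\qquad \frac1m-\frac1p<s<\mu\Big(\frac pm-1\Big).\tag{3}$$
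Define
$$b=s+\mu-\frac1m,\qquad q=\frac{p\mu-1}{b},\qquad\rho=\frac{\alpha(p-q)}2 .$$
Under (3) we have $p\mu>1$, $b>0$ and $m<q<p$. The number $\rho$ is the sparse exponent of Wishart (2013).

### 2.3 The constant

Let $\mathcal S_0$ consist of the real Schwartz functions whose spectrum is a compact subset of $\mathbb R\setminus\{0\}$. For a tuple in $\mathcal S_0$, put $\mathcal E(h)=\max_i\|D^{-\gamma}h_i\|_2$. Define
$$V=\sup_{k\ge1}\ \sup_{0\ne h\in\mathcal S_0^k}\ \frac{\|h\|_p^p}{\|h\|_{\mathcal B}^{\,q}\ \mathcal E(h)^{p-q}},\tag{4}$$
and let $V_1$ be the supremum with $k=1$. Thus $V_1$ is the best constant in the Gagliardo–Nirenberg inequality
$$\|h\|_p^p\le V_1\|h\|_{\mathcal B}^q\,\|D^{-\gamma}h\|_2^{p-q}.$$

Replacing $h$ by $Ah(N\cdot)$ multiplies $\|h\|_p^p$, $\|h\|_{\mathcal B}$ and $\mathcal E(h)$ by $A^pN^{-1}$, $AN^{s-1/m}$ and $AN^{-\mu}$ respectively. The ratio in (4) is unchanged, so $\|h\|_{\mathcal B}$ and $\mathcal E(h)$ may be given any positive values.

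**Proposition 1.** *Assume (3). Then $0<V_1\le V<\infty$. If $r\le q$, then $V=V_1$. If $r>q$ and $m\ge2$, then $V>V_1$.*

## 3 Function estimation method

Let
$$c_H=\Gamma(2H+1)\sin(\pi H),\qquad\sigma^2=c_H/\kappa^2,\qquad\epsilon=\sigma n^{-\alpha/2}.$$
With $\widetilde Y[\ell]=\int_0^1e^{-2\pi i\ell x}dY(x)$, define centred Gaussian variables $\zeta_\ell$ by
$$\widetilde Y[\ell]/\widetilde K[\ell]=\widetilde f[\ell]+\epsilon\,|2\pi\ell|^\gamma\zeta_\ell,\qquad\ell\ne0 .$$
We write the corresponding formal Fourier series as $X=f+\epsilon D^\gamma\zeta$ and use only band-limited parts of it. The WaveD coefficients are $\widehat\beta_{j,k}=\langle X,\Psi_{j,k}\rangle$.

Put $X_j=P_jX$ and $f_j=P_jf$. The covariance operator of $\zeta$ is bounded by Lemma 1 below. Hence $X_j(x)$ has standard deviation at most $C_0\epsilon2^{j\mu}$, where $C_0$ depends only on $K$, $\alpha$ and $\Pi$.

### 3.1 Thresholding across scales

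The estimator has two parameters: a threshold factor $\theta\ge1$ and a fine level $j_1$.

Let $j_0=\lceil\sqrt{\log n}\rceil$. Let the integer $M=M_n$ tend to infinity slowly enough that

- $W:=2^{M^2}\le\log\log n$, and
- the $o(1)$ terms of Lemma 1 are at most $M^{-2}$ on the frequencies $|2\pi\ell|\ge2^{j_0-1}$.

This choice depends only on $K$ and $\alpha$.

For each offset $o\in\{0,\dots,M-1\}$, divide the levels $j\ge j_0+o$ into consecutive blocks $\mathcal J=\{a,\dots,a+M-1\}$. A subscript $\mathcal J$ denotes summation over the block. Let $I_x=[x-W2^{-a},x+W2^{-a}]$. The block is *kept at $x$* if $a\le j_1$ and at least one of the following holds:
$$\|D^{-\gamma}X_{\mathcal J}\|_{L_2(I_x)}>(\sqrt\theta+2/M)\,\epsilon\sqrt{2\log2^a},\tag{5}$$
$$|X_j(x)|>\tau_j:=4C_0\sqrt{\theta j}\;\epsilon2^{j\mu}\quad\text{for some }j\in\mathcal J.\tag{6}$$
Set
$$\widehat f^{\,o}(x)=\frac{\widetilde Y[0]}{\widetilde K[0]}+\sum_{j<j_0+o}X_j(x)+\sum_{\mathcal J}X_{\mathcal J}(x)\,\mathbf 1\{\mathcal J\text{ kept at }x\},\qquad \widehat f_{\theta,j_1}=\frac1M\sum_{o=0}^{M-1}\widehat f^{\,o}.$$
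Test (5) pools the energy of a bump over many scales. Averaging over offsets makes it rare for a block boundary to cut through the bump. The estimator is a theoretical device, and no finite-sample claim is made for it.

### 3.2 Main results

Write
$$\mathcal R_n(\widehat f)=\sup_{f\in\mathcal B(L)}\mathbb E_f\|\widehat f-f\|_p^p,\qquad v_n=L^q\Big(\frac{\alpha\sigma^2}{b}\,\frac{\log n}{n^\alpha}\Big)^{(p-q)/2},\qquad j_*=\Big\lceil\frac{\alpha\log_2n}{2b}\Big\rceil .$$

**Theorem 1.** *Assume (1), (2) and (3). Then*
$$\inf_{\widehat f}\mathcal R_n(\widehat f)=(V+o(1))\,v_n ,$$
*and $\widehat f_{1,j_*}$ attains this risk.*

The next result gives the cost of converging faster at the single function $f=0$. Put $\rho_\theta=\rho+\alpha(\theta-1)/(2b)$. As $\theta$ runs from $1$ to $p\mu$, the exponent $\rho_\theta$ runs from $\rho$ to the parametric exponent $\alpha p/2$.

**Theorem 2.** *Assume (1), (2) and (3), and let $1<\theta\le p\mu$.*

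*(a) If $\mathbb E_0\|\widehat f\|_p^p\le n^{-\rho_\theta+o(1)}$, then $\liminf\mathcal R_n(\widehat f)/v_n\ge\theta^{(p-q)/2}V_1$.*

*(b) If $\theta\cos(\pi\alpha/2)\le1$, then $\widehat f_{\theta,j_*}$ satisfies the hypothesis of (a), and*
$$\limsup\mathcal R_n(\widehat f_{\theta,j_*})/v_n\le\theta^{(p-q)/2}V.$$

**Theorem 3.** *Assume (1) and (2), and let $1<p<\infty$ satisfy $p\mu>1$ and $p\mu\cos(\pi\alpha/2)\le1$. Let $\widehat f^*=\widehat f_{\theta,j_1}$ with $\theta=p\mu$ and $j_1=\lceil(\log n)^2\rceil$. This estimator does not depend on $s,m,r$ or $L$.*

*(a) On every ball with $s>0$ and $s\ge\mu(p/m-1)$,*
$$\mathcal R_n(\widehat f^*)\le n^{-\alpha sp/(2s+2\nu+\alpha)+o(1)}.$$

*(b) On every ball satisfying (3) and $r\le q$,*
$$\mathcal R_n(\widehat f^*)=\big((p\mu)^{(p-q)/2}V+o(1)\big)v_n.$$
*No estimator with property (a) has a smaller constant on any such ball.*

Call an estimator *term-by-term* if, above a fixed coarse level, its coefficient on $\Psi_{j,k}$ is a function of $\widehat\beta_{j,k}$ alone. The function may depend on $n,j,k$ and the ball.

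**Theorem 4.** *Assume (1), (2) and (3). There is $\vartheta\in(0,1)$, depending only on $\gamma$ and $\psi$, such that every term-by-term estimator satisfies*
$$\liminf\mathcal R_n(\widehat f)/v_n\ge\vartheta^{-(p-q)}V .$$
*Suppose also that the estimator discards $\widehat\beta_{j,k}$ whenever $|\widehat\beta_{j,k}|<\xi\sigma_j\sqrt{n^{-\alpha}\log n}$, where $\sigma_j=\sigma2^{j\gamma}\|D^\gamma\psi\|_2$. Then the lower limit is also at least $\big(\xi^2b/(\alpha\vartheta^2)\big)^{(p-q)/2}V$.*

**Remark 1.** Theorem 1 of Wishart (2013) displays the bound $C(\log n/n)^\rho$, whereas its proof gives $C(\log n)^{\rho/\alpha}n^{-\rho}\asymp v_n$. Theorem 1 above shows that, for $\alpha<1$, only the second form can hold uniformly over a ball in the sparse phase.

**Remark 2.** That theorem assumes $r\le p\mu/(s+\mu)$, which implies $r<q$ under (3). In this range a single bump is least favourable. For $m\ge2$, Proposition 1 shows that this stops being true exactly when $r$ passes $q$.

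**Remark 3.** Theorem 2(a) holds for every $\alpha$. Thus any estimator with the dense phase exponents for all large $s$ loses at least the factor $(p\mu)^{(p-q)/2}$ when $r\le q$. The cosine condition in the upper bounds arises because $B_H$ is not periodic. We do not know whether the factor is attained without it. The exact risk on the boundary $s=\mu(p/m-1)$ is also not determined here.

## 4 An explicit example

Take the Sobolev ball $\|f'\|_2\le L$ and suppose $2\nu+\alpha=1$, so that $\gamma=0$. This includes the direct white noise model, where $\alpha=\sigma=1$. Condition (3) becomes $p>6$, with $b=1$ and $q=p/2-1$.

By Sz.-Nagy (1941), the ratio $\|h\|_p^p/(\|h'\|_2^{q}\|h\|_2^{p-q})$ is maximised over $H^1(\mathbb R)$ by $h=\cosh^{-1/q}$. Let $I=B(1/q,1/2)$, where $B$ is the beta function. This maximiser has
$$\|h\|_2^2=I,\qquad\|h'\|_2^2=\frac I{q(q+2)},\qquad\|h\|_p^p=\frac{2I}{q+2}.$$
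Since $\mathcal S_0$ is dense in $H^1(\mathbb R)$, Theorem 1 and Proposition 1 give
$$\inf_{\widehat f}\sup_{\|f'\|_2\le L}\mathbb E\|\widehat f-f\|_p^p\sim\frac2{q+2}\bigg(\frac{L\sqrt{q(q+2)}}{B(1/q,1/2)}\bigg)^{q}\Big(\frac{\alpha\sigma^2\log n}{n^\alpha}\Big)^{(p+2)/4}.$$

The last two columns of the table are lower bounds on the ratio of the maximal risk to the minimax risk. The final column applies Theorem 4 with $\xi>2\sqrt{\alpha p}$, the theoretical choice in Wishart (2013).

| $p$ | $V$ | Adaptation to all $s$ | WaveD with $\xi>2\sqrt{\alpha p}$ |
|---|---|---|---|
| 8 | 0.312 | 32 | 5792 |
| 10 | 0.254 | 125 | 64000 |

After taking $p$th roots, the two ratios for $p=8$ are about $1.54$ and $2.95$.

## 5 Proofs

The constants $c,C>0$ may depend on the model and the ball, but not on $n$ or $f$.

We first rescale. Let $N=2^J\ge2$ be the smallest power of two with
$$\lambda_n:=\frac{L}{\epsilon N^b\sqrt{2\log N}}\le1.$$
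For large $n$ we have $\lambda_n\ge c$ and $J\le j_*$, and $2\log N\sim\alpha b^{-1}\log n$. Write $f(x)=AF(Nx)$, where $A=\epsilon N^\mu\sqrt{2\log N}$ and $F$ lives on $\mathbb T_N$. Estimators are rescaled in the same way. Then
$$\begin{gathered}f\in\mathcal B(L)\iff\|F\|_{\mathcal B}\le\lambda_n,\qquad \|f\|_p^p=(1+o(1))\,v_n\lambda_n^{-q}\|F\|_p^p,\\ \|D^{-\gamma}f\|_{L_2(I)}=\epsilon\sqrt{2\log N}\,\|D^{-\gamma}F\|_{L_2(NI)}.\end{gathered}\tag{7}$$
It suffices to prove the limit statements along subsequences, so we assume that $\lambda_n\to\lambda\in(0,1]$.

### 5.1 Stochastic analysis of the noise

Put $d=(1-\alpha)/2$. Let $\Sigma$ be the covariance matrix of $(\zeta_\ell)_{\ell\ne0}$, and let $E$ be its off-diagonal part.

**Lemma 1.** *We have $\Sigma_{\ell\ell}=1+o(1)$ as $|\ell|\to\infty$, and $\sum_{\ell'}|E_{\ell\ell'}|^2\le C/|\ell|$. The operator $\Sigma$ is bounded. Its restriction to $|\ell|\ge\ell_0$ has norm at most $(1-\cos(\pi\alpha/2))^{-1}+o(1)$ as $\ell_0\to\infty$.*

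*Proof.* If $\alpha=1$, then $E=0$ and the claims follow from (2). Let $\alpha<1$, $\omega=2\pi\ell$ and $\omega'=2\pi\ell'$. The Fourier coefficients of $dB_H$ have covariances
$$G_{\ell\ell'}=H(2H-1)\int_0^1\!\!\int_0^1e^{-i\omega x+i\omega'y}|x-y|^{-\alpha}\,dx\,dy .$$
Integrating along the lines $x-y=\text{const}$ gives
$$G_{\ell\ell}=2H(2H-1)\int_0^1(1-t)t^{-\alpha}\cos\omega t\,dt,\qquad G_{\ell\ell'}=\frac{S(\omega)-S(\omega')}{\omega'-\omega}\quad(\ell\neq\ell'),$$
where $S(\omega)=2H(2H-1)\int_0^1t^{-\alpha}\sin\omega t\,dt$. Compare with the integrals of $t^{-\alpha}\cos\omega t$ and $t^{-\alpha}\sin\omega t$ over $(0,\infty)$, and integrate the remainders by parts. This gives
$$G_{\ell\ell}=c_H|\omega|^{-2d}+O(|\omega|^{-1}),\qquad S(\omega)=c_H\tan(\pi d)\frac{\operatorname{sgn}\omega}{|\omega|^{2d}}-\frac{2H(2H-1)}\omega+O(\omega^{-2}).$$

By (2), $|\Sigma_{\ell\ell'}|=\kappa_\ell\kappa_{\ell'}|\omega\omega'|^d|G_{\ell\ell'}|/c_H$ with $\kappa_\ell\to1$. This proves the first claim. Since $|\ell'|\le2|\ell||\ell-\ell'|$ for $\ell\ne\ell'$, we also obtain
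$$|E_{\ell\ell'}|\le\kappa_\ell\kappa_{\ell'}\Big(\frac{\tan\pi d}{2\pi|\ell|}\,k_\pm(|\ell'/\ell|)+C|\ell\ell'|^{d-1}\Big),\qquad k_\pm(x)=\frac{x^d\mp x^{-d}}{x\mp1},$$
where $\pm$ is the sign of $\ell\ell'$. The bound on the rows follows from $k_\pm(x)\le C\min(x^{-d},x^{d-1})$ and $d<1/2$.

The matrix $|\ell\ell'|^{d-1}$ is Hilbert–Schmidt, so its norm on $|\ell|\ge\ell_0$ tends to zero. The functions $x^{-1/2}k_\pm(x)$ are decreasing. Schur's test with weights $|\ell|^{-1/2}$ therefore bounds the norm of the other matrix in the bracket by
$$\frac{\tan\pi d}{2\pi}\int_0^\infty\frac{k_+(x)+k_-(x)}{\sqrt x}\,dx=\tan\pi d\,(\tan\pi d+\sec\pi d)=\frac{\sin\pi d}{1-\sin\pi d}.$$
Add the diagonal and use $\sin\pi d=\cos(\pi\alpha/2)$. ∎

For a function $h$ on $\mathbb R$, let $h^z$ be the $N$-periodisation of $h(\cdot-z)$.

**Lemma 2.** *Let $h\in\mathcal S_0$ and $u>\mathcal E(h)$. Adding $h^z$ to $F$ shifts the law of $Y$ by a vector of finite Cameron–Martin length $\Delta(z)$. The set of $z\in\mathbb T_N$ with $\Delta(z)>u\sqrt{2\log N}$ has measure $o(N)$.*

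*Proof.* The added drift $g_z=K*(Ah^z(N\cdot))$ is a trigonometric polynomial with frequencies of order $N$. Let $\Theta\in C_c^\infty(\mathbb R)$ equal $1$ on $[0,1]$. A step function $w$ supported in $[0,1]$ satisfies
$$\operatorname{Var}\int w\,dB_H=c_H\|D^{-d}w\|^2_{L_2(\mathbb R)},\qquad \int wg_z=\int w\,\Theta g_z.$$
By Cauchy–Schwarz,
$$\Delta(z)^2\le n^\alpha c_H^{-1}\|D^d(\Theta g_z)\|_{L_2(\mathbb R)}^2 .$$

The Fourier transform of $\Theta g_z$ is $\sum_\ell\widetilde g_z[\ell]\,\widehat\Theta(\omega-2\pi\ell)$. We have $\big||\omega|^d-|2\pi\ell|^d\big|\le|2\pi\ell|^{d-1}|\omega-2\pi\ell|$, and $\widehat\Theta$ decays rapidly. Hence
$$\|D^d(\Theta g_z)-\Theta D^dg_z\|_{L_2(\mathbb R)}\le C_\Theta N^{-1}B,\qquad B:=\|D^dg_z\|_{L_2[0,1]}.$$
The number $B$ does not depend on $z$. By (2) and (7), $n^\alpha c_H^{-1}B^2\sim2\mathcal E(h)^2\log N$.

Finally, $\|\Theta D^dg_z\|_{L_2(\mathbb R)}^2-B^2$ is nonnegative, and its average over $z$ is $B^2\int_{\mathbb R\setminus[0,1]}\Theta^2$. The last integral can be made arbitrarily small, so Markov's inequality completes the proof. ∎

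We also need a change of measure. Suppose $\mathbb P'$ is a shift of a Gaussian law $\mathbb P$ of length at most $u\sqrt{2\log N}$, where $u^2<\theta$. Under $\mathbb P'$, the log-likelihood ratio has mean at most $u^2\log N$ and variance at most $2u^2\log N$. With $c=(\theta-u^2)/2$, Chebyshev's inequality gives
$$\mathbb P'(\mathcal A)\le N^{\theta-c}\,\mathbb P(\mathcal A)+o(1),\tag{8}$$
uniformly over events $\mathcal A$ and such shifts.

### 5.2 Besov estimates and compactness

Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For integers $R\ge1$, put $\chi_R(\omega)=\chi(\log_2\omega/(2R))$.

**Lemma 3.** *Let $a$ be smooth and supported in $[1/2,2]$, and let $m\le u\le\infty$. On every circle, and for every tuple,*
$$\|a(2^{-j}D)F\|_u\le C_a2^{-j(s-1/m+1/u)}\|F\|_{\mathcal B},\qquad\|\chi_R(D)F\|_{\mathcal B}\le(1+C/R)\|F\|_{\mathcal B}.$$
*The constants do not depend on the length of the circle or of the tuple.*

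*Proof.* We have
$$a(2^{-j}D)F=c\int a(2^{-j}D)\varphi(tD)\,[\varphi(tD)F]\,\frac{dt}t,$$
and only $t\asymp2^{-j}$ contribute. The kernel of $a(2^{-j}D)\varphi(tD)$ has $L_1$ norm $O(1)$ and supremum $O(2^j)$. Young's inequality, followed by Hölder's inequality in $t$, gives the first bound.

For the second bound, take $\bar\varphi\in C_c^\infty(0,\infty)$ equal to $1$ on the support of $\varphi$. Put $e_t(y)=(\chi_R(y/t)-\chi_R(1/t))\bar\varphi(y)$. Then
$$\varphi(tD)\chi_R(D)=[\chi_R(1/t)+e_t(tD)]\,\varphi(tD).$$
Since $\|e_t\|_{C^2}\le C/R$, the kernel of $e_t(tD)$ has $L_1$ norm at most $C/R$. ∎

*Proof of Proposition 1.* Suppose $\|h\|_{\mathcal B}\le1$ and $\mathcal E(h)\le1$. Cauchy–Schwarz gives $\|P_jh\|_\infty\le C2^{j\mu}$. By Lemma 3,
$$\|P_jh\|_p^p\le C\min\big(2^{j(\mu(p-m)-sm)},\ 2^{-jp(s-1/m+1/p)}\big)\le C2^{-c|j|},\tag{9}$$
where the last step uses (3). Hence $V<\infty$. Clearly $0<V_1\le V$.

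Put $x_i(t)=t^{-s}\|\varphi(tD)h_i\|_m$. If $r\le q$, then $m<q$ and Minkowski's inequality give
$$\|h\|_{\mathcal B}\ge\big\|\,\|x(t)\|_{\ell_q}\big\|_{L_r(dt/t)}\ge\Big(\sum_i\|h_i\|_{\mathcal B}^q\Big)^{1/q}.$$
Summing the inequality that defines $V_1$ over $i$ shows that $V\le V_1$.

Now let $r>q$ and $m\ge2$. Take $h_1$ with $\|h_1\|_{\mathcal B}=\mathcal E(h_1)=1$. Fix $g\in\mathcal S_0$ with $\mathcal E(g)=1$, and put $h_2=T^{-\mu}g(\cdot/T)$. Then $\mathcal E(h_2)=1$ and $\|h_2\|_p^p=cT^{-bq}$, and $x_2(t)$ vanishes unless $t\asymp T$.

Because $m\ge2$, Young's inequality gives $x_i(t)\le Ct^{-b}\mathcal E(h_i)$. Therefore $\|(h_1,h_2)\|_{\mathcal B}^r\le1+CT^{-br}$, uniformly in $h_1$. It follows that
$$V\ge(V_1+cT^{-bq})(1+CT^{-br})^{-q/r}>V_1$$
for large $T$. If $r=\infty$, the seminorm of the pair equals $1$ for large $T$, and the conclusion is the same. ∎

The next lemma is a local form of (4), in which the energy is controlled only near the points of a given set.

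**Lemma 4.** *Fix $R$ and $\theta\in[1,p\mu]$. Let $F_n$ be real functions on circles whose lengths tend to infinity, with $\limsup\|F_n\|_{\mathcal B}\le\lambda\le1$. Let $S_n$ be measurable sets such that, for every $U>0$,*
$$\limsup_n\ \sup_{x\in S_n}\int_{x-U}^{x+U}|D^{-\gamma}\chi_R(D)F_n|^2\le\theta.\tag{10}$$
*Then $F_n^R=\sum_{|j|\le R}P_jF_n$ satisfies*
$$\limsup_n\|F_n^R\mathbf 1_{S_n}\|_p\le\big(V\lambda^q\theta^{(p-q)/2}\big)^{1/p}+C/R .$$

*Proof.* Pass to a subsequence that attains the upper limit. By Lemma 3 and Bernstein's inequality, $F_n^R$ and $\chi_R(D)F_n$ are bounded in $L_m$, uniformly bounded and uniformly Lipschitz.

Fix $\eta>0$. The set where $|F_n^R|\le\eta$ contributes at most $C_R\eta^{p-m}$ to the integral of $|F_n^R|^p$. Every other point is the centre of an interval of fixed length on which $|F_n^R|>\eta/2$. The rest of $S_n$ is therefore covered by a bounded number of unit intervals centred in $S_n$.

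Along a subsequence, the number of centres is constant, and each distance between centres either stays bounded or tends to infinity. Retain one centre $x_{n,i}$ from each group of centres at bounded distance. Along a further subsequence,
$$(\chi_R(D)F_n)(x_{n,i}+\cdot)\longrightarrow h_i$$
boundedly and locally uniformly. Convolutions with integrable kernels then converge pointwise. In particular, each $h_i$ has compact spectrum in $\mathbb R\setminus\{0\}$.

Intervals of any fixed length around the retained centres are eventually disjoint. Fatou's lemma gives $h_i\in L_m$ and
$$\sum_i\|\varphi(tD)h_i\|_m^m\le\liminf_n\|\varphi(tD)\chi_R(D)F_n\|_m^m .$$
By Fatou's lemma in $t$ and Lemma 3, the tuple $h$ satisfies $\|h\|_{\mathcal B}\le(1+C/R)\lambda$. By (10), $\mathcal E(h)\le\sqrt\theta$, and so $h_i\in L_2$.

Both (4) and (9) apply to this tuple. Indeed, let $g$ be a real Schwartz function with compact spectrum and $g(0)=1$. For large $T$, the functions $h_i\,g(\cdot/T)$ lie in $\mathcal S_0$, have spectra in a fixed compact subset of $\mathbb R\setminus\{0\}$, and converge to $h_i$ in $L_2\cap L_m\cap L_p$.

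Since $F_n^R(x_{n,i}+\cdot)\to\sum_{|j|\le R}P_jh_i$, we obtain
$$\limsup_n\|F_n^R\mathbf 1_{S_n}\|_p^p\le C_R\eta^{p-m}+\big(\|h\|_p+C2^{-cR}\big)^p .$$
Bound $\|h\|_p$ by (4) and let $\eta\to0$. ∎

### 5.3 Upper bounds in Theorems 1–3

In all three theorems, $1\le\theta\le p\mu$ and $\theta\cos(\pi\alpha/2)\le1$. Let $Q_n$ denote any factor bounded by a fixed power of $\log\log n$. Error terms are added in the norm $(\mathbb E\|\cdot\|_p^p)^{1/p}$, and the *risk* of a term is the $p$th power of this norm.

Fix an offset. The error $\widehat f^{\,o}-f$ has three parts: the noise below level $j_0+o$, the noise in kept blocks, and the signal in discarded blocks. The first has risk at most $\epsilon^pn^{o(1)}=o(v_n)$.

For a given block, call $x$ *active* if
$$\|D^{-\gamma}f_{\mathcal J}\|_{L_2(I_x)}>M^{-1}\epsilon\sqrt{2\log2^a}\qquad\text{or}\qquad|f_j(x)|>\tau_j/2\ \text{ for some }j\in\mathcal J.$$

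**Step 1: noise at active points.** At an active point, $\sup_{I_x}|g|>\tau_a/Q_n$ for one of the $2M$ functions $g=f_j$ or $g=(2^{-j}D)^{-\gamma}f_j$, $j\in\mathcal J$. We have
$$\sup_{I_x}|g|\le|I_x|^{-1}\int_{I_x}|g|+\int_{I_x}|g'|.$$
By Lemma 3 and Bernstein's inequality, this supremum has $L_m(dx)$ norm at most $Q_n2^{-as}$. The active set therefore has measure at most $Q_n\tau_a^{-m}2^{-asm}$. The noise on it has risk at most
$$Q_n\,a^{-p/2}\min\big(\tau_a^p,\ \tau_a^{p-m}2^{-asm}\big).\tag{11}$$

By Lemma 3 with $u=\infty$, there are no active points unless $2^a\le Q_nN$. Under (3), $\tau_a^{p-m}2^{-asm}$ grows geometrically in $a$ and has order $v_n$ at $a=J$. Since $a\ge\sqrt{\log n}$, the total risk is at most $Q_n(\log n)^{-p/4}v_n=o(v_n)$.

**Step 2: noise at inactive points.** At an inactive point, (6) has probability at most $2Me^{-2\theta a}\le Q_n2^{-a(\theta+1)}$. Test (5) requires
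$$\|P_{\mathcal J}\zeta\|_{L_2(I_x)}>(\sqrt\theta+1/M)\sqrt{2\log2^a}.$$
The left side has mean at most $Q_n=o(\sqrt a/M)$. Let $\Lambda(x)$ be the norm of the covariance operator of $\mathbf 1_{I_x}P_{\mathcal J}\zeta$. By Gaussian concentration, (5) has probability at most $2^{-a(\theta+1/M)/\Lambda(x)}$ for large $n$.

Lemma 1 gives $\Lambda(x)\le1+M^{-2}+\|\mathbf 1_{I_x}P_{\mathcal J}E\|_{HS}$, where $HS$ denotes the Hilbert–Schmidt norm. It also gives
$$\int_0^1\|\mathbf 1_{I_x}P_{\mathcal J}E\|_{HS}^2\,dx=2W2^{-a}\|P_{\mathcal J}E\|_{HS}^2\le CMW2^{-a}.$$
So $\Lambda(x)\le1+2M^{-2}$ outside an exceptional set of measure at most $Q_n2^{-a}$. Outside that set, the probability of (5) is at most $2^{-a(\theta+c/M)}$.

On the exceptional set we use $\Lambda(x)\le(1-\cos(\pi\alpha/2))^{-1}+M^{-2}$. Since $\theta(1-\cos(\pi\alpha/2))\ge\theta-1$, the probability there is at most $2^{-a(\theta-1+c/M)}$. Altogether,
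$$\int_{\text{inactive}}\mathbb P(\mathcal J\text{ kept at }x)\,dx\le Q_n2^{-a(\theta+c/M)}.$$

A standard normal variable $Z$ satisfies $\mathbb E|Z|^p\mathbf 1_{\mathcal A}\le a^p\,\mathbb P(\mathcal A)+Ce^{-a^2/4}$. The block therefore contributes risk at most
$$Q_na^p\,\epsilon^p\,2^{a(p\mu-\theta)}\,2^{-ca/M}.$$
The last factor is smaller than every negative power of $\log n$, while $a$ and the number of blocks are $O((\log n)^2)$. For large $n$, the total risk is at most
$$\epsilon^p\,2^{j_1(p\mu-\theta)}.\tag{12}$$
This has order $n^{-\rho_\theta}$ when $j_1=j_*$, and it equals $\epsilon^p$ when $\theta=p\mu$. In both cases it is $o(v_n)$.

At $f=0$ there are no active points and no discarded signal. Hence $\mathbb E_0\|\widehat f_{\theta,j_*}\|_p^p\le n^{-\rho_\theta+o(1)}$.

**Step 3: a rough bound on the discarded signal.** If a block with $a\le j_1$ is discarded at $x$, then $|f_j(x)|\le\tau_j+|X_j(x)-f_j(x)|$ for each of its levels. Thus
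$$\mathbb E\|f_j\mathbf 1_{\text{discarded}}\|_p^p\le C\min\big(\tau_j^p,\ \tau_j^{p-m}2^{-jsm}\big).\tag{13}$$
Use (13) for $j\le J$, and Lemma 3 with $u=p$ for $j>J$. Under (3), this gives
$$\mathbb E\|f_j\mathbf 1_{\text{discarded}}\|_p^p\le Cv_n2^{-c|j-J|}.\tag{14}$$
In particular, $\mathcal R_n(\widehat f^{\,o})\le Cv_n$ for every offset.

**Step 4: the sharp bound.** Fix $R$. For all but $O(R)$ of the $M$ offsets, one block $\mathcal J$ contains all levels with $|j-J|\le4R+1$. By Step 3, the other offsets have a negligible effect on the average. Consider any sequence of offsets of the first kind and any sequence $f=f_n\in\mathcal B(L)$.

By (14), the levels with $|j-J|>R$ contribute at most $C2^{-cR}v_n^{1/p}$ in norm. The remaining levels are kept or discarded together. Let
$$S=\big\{x:\ \|D^{-\gamma}f_{\mathcal J}\|_{L_2(I_x)}\le(\sqrt\theta+3/M)\,\epsilon\sqrt{2\log N}\big\}.$$
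Since $a\le J$, discarding the block at a point outside $S$ requires $\|P_{\mathcal J}\zeta\|_{L_2(I_x)}>M^{-1}\sqrt{2\log N}$. This has probability $o(1)$, uniformly in $x$. The remaining levels therefore contribute risk $o(v_n)$ outside $S$.

We now verify (10) for $S_n=NS$. Let $G=D^{-\gamma}\sum_{j\in\mathcal J}P_{j-J}F$. Then $D^{-\gamma}\chi_R(D)F=\chi_R(D)G$, and $\|G\|_\infty\le2^{CM}$ by Lemma 3. For $x\in S_n$, split $G$ on the line into its parts inside and outside $[x-W,x+W]$.

- By (7), the inner part has $L_2$ norm at most $\sqrt\theta+3/M$, and $\chi_R(D)$ does not increase this norm.
- The kernel of $\chi_R(D)$ decays rapidly. On $[x-U,x+U]$, the outer part contributes at most $C_{R,U}2^{CM}/W$, which tends to zero because $W=2^{M^2}$.

So Lemma 4 applies. With (7), it gives
$$\limsup_n\big(\mathcal R_n(\widehat f_{\theta,j_1})/v_n\big)^{1/p}\le\big(V\theta^{(p-q)/2}\big)^{1/p}+C/R .$$
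Letting $R\to\infty$ proves the upper bounds in Theorems 1, 2(b) and 3(b).

**Proof of Theorem 3(a).** A ball with $m>p$ is contained in the ball with $m=p$, so assume $m\le p$. Since $p\mu>1$, we have $s>1/m-1/p$. The levels above $j_1$ are then negligible by Lemma 3.

The bounds (11), (12) and (13) did not use the sparse phase condition. Up to logarithms, $\tau_j^p$ increases in $j$, while $\tau_j^{p-m}2^{-jsm}$ now does not increase. They meet at $2^{j(s+\mu)}=1/\epsilon$. Each of the $O((\log n)^2)$ levels thus has risk at most $\epsilon^{ps/(s+\mu)}n^{o(1)}$, which proves the claim. ∎

### 5.4 Lower bounds in Theorems 1–3

**Theorem 1.** We may assume that the rescaled maximal risk of $\widehat F$ is bounded. Fix $h\in\mathcal S_0^k$ with $\|h\|_{\mathcal B}<\lambda$ and $\mathcal E(h)<u<1$.

Choose $k$ arcs of $\mathbb T_N$ of length $N/(2k)$, separated by gaps of the same length. From the $i$th arc, remove the exceptional set of Lemma 2 for $h_i$. Draw $z_i$ uniformly from what remains, independently for each $i$, and set $F_z=\sum_ih_i^{z_i}$.

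The functions $\varphi(tD)h_i$ vanish for $t$ outside a compact subset of $(0,\infty)$, and they decay rapidly, uniformly in $t$. Hence $\|F_z\|_{\mathcal B}\to\|h\|_{\mathcal B}$ uniformly in $z$. For large $n$, both $F_z$ and $F'=F_z-h_i^{z_i}$ lie in the rescaled ball.

Fix $U,\eta>0$, and let $\mathcal A_x=\{\|\widehat F\|_{L_p[x-U,x+U]}>\eta\}$. By Markov's inequality,
$$\int_{\mathbb T_N}\mathbb P_{F'}(\mathcal A_x)\,dx\le2U\eta^{-p}\,\mathbb E_{F'}\|\widehat F\|_p^p=O(1).\tag{15}$$
The function $F'$ does not depend on $z_i$. Apply (8) with $\theta=1$ and average over $z_i$, whose density is $O(1/N)$. The average of $\mathbb P_{F_z}(\mathcal A_{z_i})$ is then $O(N^{-c})+o(1)$.

With probability tending to one, none of the $k$ events $\mathcal A_{z_i}$ occurs. In that case
$$\|\widehat F-F_z\|_p^p\ge\sum_i\big(\|h_i\|_{L_p[-U,U]}-\eta\big)_+^p-o(1).$$
Let $n\to\infty$, and then $U\to\infty$ and $\eta\to0$. The lower limit of the rescaled maximal risk is at least $\|h\|_p^p$. The supremum over the permitted $h$ is $V\lambda^q$, and (7) completes the proof. ∎

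**Theorem 2(a).** Repeat the argument with $k=1$, $F'=0$ and $\mathcal E(h)<u<\sqrt\theta$. Since $v_n=n^{-\rho+o(1)}$ and $N=n^{\alpha/(2b)+o(1)}$, the hypothesis improves the bound in (15) to $N^{1-\theta+o(1)}$. By (8), the average of $\mathbb P_{F_z}(\mathcal A_z)$ again tends to zero. The supremum of $\|h\|_p^p$ is now $V_1\lambda^q\theta^{(p-q)/2}$. ∎

**Theorem 3(b).** The zero function belongs to every ball. Letting $s\to\infty$ in property (a) gives $\mathbb E_0\|\widehat f\|_p^p\le n^{-\alpha p/2+o(1)}$. Apply Theorem 2(a) with $\theta=p\mu$, and use $V=V_1$. ∎

### 5.5 Proof of Theorem 4

**A geometric fact.** Put $e_{j,k}=D^\gamma\psi_{j,k}/\|D^\gamma\psi_{j,k}\|_2$ and $e'_{j,k}=e_{j,k}(\cdot-2^{-j-1})$. We claim that
$$\sup|\langle e'_{j,k},e_{j',k'}\rangle|<1.$$
The inner product vanishes unless $|j-j'|\le1$. By dilation and translation we may take $j=0$ and $k\in\{0,1\}$, and the inner product then tends to zero as $|k'|\to\infty$. The two functions are never proportional, because they either have different spectra or are distinct translates of one $L_2$ function. This proves the claim.

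Write the supremum as $\cos2\beta$ with $0<\beta\le\pi/4$, and put $\vartheta=\cos\beta$. If $g\in L_2(\mathbb R)$ makes an angle less than $\beta$ with the line spanned by $e_{j,k}$, then $g(\cdot-2^{-j-1})$ makes an angle at least $\beta$ with every such line. Taking $g=D^{-\gamma}h$, we see that every $h\in\mathcal S_0$ has a translate satisfying
$$|\langle h,\psi_{j,k}\rangle|\le\vartheta\,\mathcal E(h)\,\|D^\gamma\psi_{j,k}\|_2\qquad\text{for all }j,k.\tag{16}$$

**Variances.** Fix $j$. By Lemma 1, the restriction of $N^{-2\gamma}D^\gamma ED^\gamma$ to the frequencies of level $J+j$ has bounded Hilbert–Schmidt norm. Its diagonal entries in the orthonormal system $(\Psi_{J+j,k})_k$ are therefore at most $N^{-1/4}$ in modulus, apart from $O(\sqrt N)$ exceptional indices. For all other $k$, uniformly,
$$\operatorname{Var}\widehat\beta_{J+j,k}\sim\sigma_{J+j}^2\,n^{-\alpha}=\epsilon^2N^{2\gamma}\|D^\gamma\psi_{j,k}\|_2^2.\tag{17}$$

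**The lower bound.** Again assume that the rescaled maximal risk is bounded. Take a tuple with $\|h\|_{\mathcal B}<\lambda$ and $\vartheta\mathcal E(h)<u<1$. Translate each component so that (16) holds. This changes none of the quantities in (4).

Let $p'$ be conjugate to $p$ and fix $\eta>0$. Finite sums of wavelets are dense in $L_{p'}(\mathbb R)$. So there is a tuple $w$ of such sums with
$$\|w\|_{p'}\le1,\qquad\sum_i\langle h_i,w_i\rangle\ge\|h\|_p-\eta .$$
Choose an integer $a$ such that every level occurring in $w$ is at least $-a$. A translation by a multiple of $2^a$ sends each wavelet in $w$ to another wavelet of the same level.

Define $F_z$ as in Section 5.4, but draw $z_i$ uniformly from the multiples of $2^a$ in the $i$th arc. Omit those that send a wavelet of $w_i$ to an exceptional index. At least $cN$ choices remain.

Let $g$ be one of the wavelets in $w_i$, and fix $\eta'>0$. The event $\mathcal A_{z_i}=\{|\langle\widehat F,g^{z_i}\rangle|>\eta'\}$ depends on a single empirical coefficient. We have $\langle F_z,g^{z_i}\rangle=\langle h_i,g\rangle+o(1)$. By (16) and (17), for large $n$ the mean of that coefficient is at most $u\sqrt{2\log N}$ standard deviations from zero.

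Thus (8), with $\theta=1$, applies to the laws of this coefficient under $F_z$ and under $0$. Moreover,
$$\sum_{z_i}\mathbb P_0(\mathcal A_{z_i})\le C_g\,\eta'^{-p}\,\mathbb E_0\|\widehat F\|_p^p=O(1).$$
Averaging over $z_i$ shows that $\langle\widehat F,g^{z_i}\rangle\to0$ in probability.

Put $w_z=\sum_iw_i^{z_i}$. Then $\langle\widehat F,w_z\rangle\to0$ in probability, $\|w_z\|_{p'}\le1+o(1)$, and $\langle F_z,w_z\rangle\ge\|h\|_p-\eta-o(1)$. Hölder's inequality gives
$$\|\widehat F-F_z\|_p\ge\|h\|_p-\eta-o_P(1).$$
Let $\eta\to0$. The supremum of $\|h\|_p^p$ over the permitted tuples is $V\lambda^q\vartheta^{-(p-q)}$, and (7) proves the first assertion.

For the second assertion, the threshold equals $(\xi\sqrt{b/\alpha}+o(1))\sqrt{2\log N}$ standard deviations. Take instead $\vartheta\mathcal E(h)<u<\xi\sqrt{b/\alpha}$. Each of the finitely many coefficients above is then discarded with probability tending to one, and the same application of Hölder's inequality gives the stated bound. ∎
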